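# Robust Global Error Bounds for Adjustable Linear Inequality Systems with Uncertain Recourse: A Classification of Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study global error bounds for the first-stage decisions of fully adjustable linear inequality systems whose coefficients, including the recourse matrices, may be uncertain. The uncertainty is built from independent copies of a compact convex set $Z$ of matrices with $0$ in its relative interior. It is independent between stages and is scaled by a common radius. We prove that the radius of robust global error bound equals the radius of robust feasibility for every two-stage system built from $Z$ if and only if $Z$ is *cross-independent*: in any bases, the row and the column through an entry without uncertainty vary independently. In that case the error bound holds at all but finitely many feasible radii, for any number of stages and without a constraint qualification. For semialgebraic $Z$, we characterize when it always holds at every feasible radius. For polytopes and two stages, we characterize when it always holds at small feasible radii. Polytopes thus fall into exactly four classes.

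**Keywords:** error bound; adjustable robust optimization; uncertain recourse; radius of robust feasibility

## 1. Introduction

Let $M$ be a real matrix with $n+1$ columns, and let $S$ be the solution set of the problem

$$\text{Find } x\in\mathbb R^n \text{ such that } M(1,x)\le 0 .$$

Hoffman [1] proved that, if $S\ne\emptyset$, then $d(x,S)$ is at most a constant times the largest constraint violation at $x$. Global error bounds of this kind are basic tools in sensitivity and convergence analysis. For nonlinear convex systems they need additional hypotheses [2,3]. A recent theory of local bounds without Slater's condition is given in [4].

When the data are uncertain, one asks how much uncertainty Hoffman's bound can withstand. Chuong and Jeyakumar [5] introduced the radius of robust global error bound and computed it for interval uncertainty. Chuong [6] computed it for piecewise linear systems with a common polytope uncertainty set. Tan, Guo and Sun [7] bounded it from both sides when every constraint has its own polytope. Conditions for a given uncertain convex system to have a robust error bound appear in [8,9], and robust split feasibility problems are treated in [10].

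In [5–7] the robust counterpart is a finite linear system. By Hoffman's theorem, the radius studied there therefore equals the radius of robust feasibility [11]. The paper [7] ends with two questions for which this argument is unavailable. The first concerns general compact convex uncertainty sets. The second concerns two-stage adjustable problems in the sense of [12]. We treat them together.

Call a compact convex set $Z\subset\mathbb R^{p\times q}$ with $0\in\operatorname{ri}Z$ a *shape*. A *system of shape $Z$* has a first-stage decision $x\in\mathbb R^n$, real recourse vectors $y_1,\dots,y_T$, and constraints

$$(\mathrm{SU}_\alpha)\qquad (M_t+A_t)(1,x,y_1,\dots,y_t)\le0,\quad A_t\in\alpha U_t,\quad t=1,\dots,T .$$

Here $\alpha\ge0$ is the radius, and

$$U_t=L_{t1}ZR_{t1}+\dots+L_{tk_t}ZR_{tk_t}$$

is a Minkowski sum. The matrices $M_t,L_{ti},R_{ti}$ are arbitrary, so finitely many independent copies of $Z$ may be placed anywhere in the data. Several shapes can be combined by taking $Z$ block diagonal. The adjustable robust counterpart is

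$$(\mathrm{SR}_\alpha)\qquad \text{Find } x \text{ for which some maps } y_t(A_1,\dots,A_t) \text{ satisfy } (\mathrm{SU}_\alpha) \text{ for all } A_t\in\alpha U_t .$$

The case $T=1$ is the *two-stage* case. It includes static systems, in which $y_1$ does not appear.

A radius is *exceptional* if $(\mathrm{SR}_\alpha)$ is feasible but has no global error bound in $x$. Let $\rho$ be the radius of robust global error bound and $\rho_F$ the radius of robust feasibility. These notions, and three properties of shapes, are defined in Section 2. For polytopes, our results give the following classification, in which every class is nonempty.

| Polytope $Z$ | Exceptional radii of two-stage systems | Consequence |
|---|---|---|
| piecewise additive | none | $\rho=\rho_F$ |
| cross-independent, not piecewise additive | finitely many, and they occur | $\rho=\rho_F$ |
| weakly cross-independent, not cross-independent | bounded away from $0$, but can fill intervals | $\rho>0$ if $\rho_F>0$, but $\rho/\rho_F$ can be arbitrarily small |
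| not weakly cross-independent | can fill $(0,\rho_F]$ | $\rho=0<\rho_F$ occurs |

The characterization of $\rho=\rho_F$ holds for every shape (Theorem 1). The characterization of positivity of $\rho$ is proved for polytopes (Theorem 2). The characterization of the first class holds for semialgebraic shapes, and for polytopes it is a rank-one condition on edges (Theorem 3). The positive statements of Theorems 1 and 3 hold for every $T$, with no Slater condition and no bounds on the decisions.

To our knowledge, error bounds under uncertain recourse have not been characterized before. The closest structural results come from interval analysis. The solution set of an interval linear system is a finite union of polyhedra [13]. This persists under certain rank-one dependencies [14,15], whereas symmetry constraints produce curved boundaries [16]. Column-wise convex uncertainty goes back to Soyster [17]. Leclère [18] recently gave a classification, also quantified over the data, for a different property: exactness of affine rules under fixed recourse.

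Section 2 gives the definitions and a dual representation of the residual. Section 3 characterizes when $\rho=\rho_F$ and when $\rho>0$. Section 4 characterizes when no radius is exceptional. Section 5 concludes.

## 2. Preliminaries

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\sigma_K$ is the support function of $K$. We write $\operatorname{cone}K$ for the convex conical hull, and set $d(x,\emptyset)=+\infty$. We use the semi-infinite Farkas lemma in the following form.

**Lemma 1** ([19]). *Let $H\subset\mathbb R\times\mathbb R^n$, and put*

$$N=\{x: b+\langle a,x\rangle\le0\ \ \forall(b,a)\in H\},\qquad Q=\operatorname{cl}\operatorname{cone}\big(H\cup\{(-1,0_n)\}\big).$$

*Then $N=\emptyset$ if and only if $(1,0_n)\in Q$. If $N\neq\emptyset$, then $Q$ consists of all $(b,a)$ such that $b+\langle a,x\rangle\le0$ on $N$.*

Let $S_\alpha$ be the solution set of $(\mathrm{SR}_\alpha)$. The *residual* is the worst violation that remains after the best recourse. Precisely, put $F^T_\alpha=0$ and

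$$F^{t-1}_\alpha(\xi)=\sup_{A\in\alpha U_t}\ \inf_y\ \max\Big\{\max_j\,[(M_t+A)(\xi,y)]_j,\ F^t_\alpha(\xi,y)\Big\},\qquad F_\alpha(x)=F^0_\alpha(1,x). \tag{1}$$

For static systems this is the residual used in [7]. Put $N_\alpha=\{x:F_\alpha(x)=0\}$. Both $S_\alpha$ and $N_\alpha$ decrease with $\alpha$, and $S_\alpha\subset N_\alpha$. Equality holds if the infima in (1) are attained. This is so when $F^1_\alpha,\dots,F^T_\alpha$ are polyhedral, in particular when $T=1$ or $\alpha=0$.

**Definition 1.** *The system has a global error bound at $\alpha$ if there is $\tau>0$ such that $d(x,S_\alpha)\le\tau F_\alpha(x)$ for all $x\in\mathbb R^n$. We set*

$$\rho=\sup\{\alpha:\text{there is a global error bound at }\alpha\},\qquad \rho_F=\sup\{\alpha:S_\alpha\ne\emptyset\}.$$

Whenever these radii are mentioned, we assume $S_0\ne\emptyset$. Hoffman's theorem then gives an error bound at $0$, so $0\le\rho\le\rho_F\le+\infty$.

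For a shape $Z$, write $Z^\top\lambda=\{\Delta^\top\lambda:\Delta\in Z\}$ and $Zv=\{\Delta v:\Delta\in Z\}$. Let $\kappa>0$ bound the operator norms of the elements of $Z$. Put

$$h(\lambda,v)=\max_{\Delta\in Z}\lambda^\top\Delta v,\qquad W(\lambda)=\{v:\lambda^\top\Delta v=0\ \ \forall\Delta\in Z\}.$$

Since $0\in\operatorname{ri}Z$, we have $h\ge0$, and $h(\lambda,v)=0$ if and only if $v\in W(\lambda)$. Let $G(\mu,v)$ be the face of $Z$ on which $\mu^\top\Delta v$ is maximal. For a face $G$, put $h_G(\lambda,u)=\max_{\Delta\in G}\lambda^\top\Delta u$.

**Definition 2.** *A shape $Z$ is*

- *piecewise additive if $\mathbb R^q$ is a finite union of polyhedral cones on each of which $Z(v+v')=Zv+Zv'$;*
- *cross-independent if, whenever $v\in W(\lambda)$,*
$$\{(\Delta^\top\lambda,\Delta v):\Delta\in Z\}=Z^\top\lambda\times Zv; \tag{2}$$
- *weakly cross-independent if $h_{G(\mu,v)}(\lambda,u)>0$ for all $\mu$, whenever $v\in W(\lambda)$ and $h(\lambda,u)>0$.*

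One may view $\lambda^\top\Delta v$ as an entry of $\Delta$ in suitable bases, with row $\Delta^\top\lambda$ and column $\Delta v$. Then $v\in W(\lambda)$ says that this entry has no uncertainty. We measure the independence of its row and column by

$$\theta(Z)=\inf\Big\{\frac{h_{G(\mu,v)}(\lambda,u)}{h(\lambda,u)}:\ \mu\in\mathbb R^p,\ v\in W(\lambda),\ h(\lambda,u)>0\Big\}\le1,$$

with $\theta(\{0\})=1$. Clearly $\theta(Z)>0$ implies weak cross-independence.

**Lemma 2.** *Let $Z$ be a shape and $\theta=\theta(Z)$.*

(i) *If $\theta>0$ and $v\in W(\lambda)$, then for all $\mu,u$,*
$$\max_{\Delta\in Z}\,(\lambda^\top\Delta u+\mu^\top\Delta v)\ge\theta h(\lambda,u)+h(\mu,v). \tag{3}$$

(ii) *$Z$ is cross-independent if and only if $\theta=1$.*

(iii) *If $Z$ is weakly cross-independent, then $W(\cdot)$ takes finitely many values.*

**Proof.** (i) Evaluate the left side at a maximizer of $\lambda^\top\Delta u$ over $G(\mu,v)$. If $h(\lambda,u)=0$, note that $\lambda^\top\Delta u$ vanishes on $Z$.

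(ii) Under (2), a single $\Delta$ maximizes both $\lambda^\top\Delta u$ and $\mu^\top\Delta v$, so $\theta=1$. Conversely, if $\theta=1$, then (3) shows that the two compact convex sets in (2) have the same support function.

(iii) The space $W(\lambda)$ is the kernel of a matrix that is linear in $\lambda$. The sets on which its dimension is constant are semialgebraic, and hence are finite unions of connected smooth manifolds [20]. It suffices to show that $W$ is constant along every smooth path $\lambda(s)$ in one of these manifolds.

The orthogonal projector $\Pi(s)$ onto $W(\lambda(s))$ is smooth. Fix $v_0$ and put $v(s)=\Pi(s)v_0$. Differentiating $\lambda^\top\Delta v=0$ gives

$$\lambda^\top\Delta\dot v+\dot\lambda^\top\Delta v=0\qquad(\Delta\in Z).$$

Thus $h_{G(\dot\lambda,v)}(\lambda,\dot v)=-h(\dot\lambda,v)\le0$, and weak cross-independence forces $\dot v\in W(\lambda)$. Hence $\dot\Pi=\Pi\dot\Pi$, and by transposition $\dot\Pi=\dot\Pi\Pi$. Differentiating $\Pi=\Pi^2$ now gives $\dot\Pi=2\dot\Pi$, so $\dot\Pi=0$. □

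The dual description of (1) uses the closed, generally nonconvex, cones

$$\Gamma_\alpha=\{(\lambda,w):w\in\alpha Z^\top\lambda\}=\{(\lambda,w):\langle w,v\rangle\le\alpha h(\lambda,v)\ \ \forall v\in\mathbb R^q\}. \tag{4}$$

Call a family of sets $(K_\alpha)_{\alpha\ge0}$ *representable* if

$$K_\alpha=\Phi(D_\alpha),\qquad D_\alpha=\{z\in C\cap(\Gamma_\alpha^k\times\mathbb R^m):e(z)\le1\}. \tag{5}$$

Here the integers $k,m\ge0$, the polyhedral cone $C$, the linear map $\Phi$ and the linear functional $e$ do not depend on $\alpha$. We also require $e(z)>0$ for every nonzero $z\in C\cap(\Gamma_\alpha^k\times\mathbb R^m)$ and every $\alpha$.

The sets $D_\alpha$ and $K_\alpha$ are compact, star-shaped about $0$, and increasing in $\alpha$. Moreover,

$$\gamma_i\to\gamma,\ z_i\in D_{\gamma_i}\quad\Longrightarrow\quad\text{a subsequence of }(z_i)\text{ converges to a point of }D_\gamma. \tag{6}$$

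Linear images and intersections with subspaces preserve representability. So does the join

$$K\vee K'=\{sa+(1-s)a':a\in K,\ a'\in K',\ 0\le s\le1\},$$

which is represented by $C\times C'$, $e(z)+e'(z')$ and $\Phi z+\Phi'z'$. By Carathéodory's theorem, a convex hull in $\mathbb R^d$ is the join of $d+1$ copies of the set. Hence convex hulls also preserve representability.

**Proposition 1.** *For every system of shape $Z$ and every $t$, there is a representable family of convex sets $K^t_\alpha$ such that $F^t_\alpha=\sigma_{K^t_\alpha}$.*

**Proof.** We dualize the recourse problems in the usual way, starting from $K^T_\alpha=\{0\}$. Suppose that $K^t_\alpha$ has been constructed. Put

$$B(A)=\Big\{(M_t+A)^\top\pi:\pi\ge0,\ \sum\nolimits_j\pi_j\le1\Big\},\qquad B_\alpha=\bigcup_{A\in\alpha U_t}B(A).$$

The elements of $B_\alpha$ are the vectors $M_t^\top\pi+\sum_iR_{ti}^\top w_i$, where $\pi$ is as above, $(\lambda_i,w_i)\in\Gamma_\alpha$ and $\lambda_i=L_{ti}^\top\pi$. Since $\pi=0$ forces $\lambda_i=0$ and $w_i=0$, this family is representable with $e=\sum_j\pi_j$.

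As $F^t_\alpha\ge0$, the function minimized in (1) is the support function of the compact convex set $B(A)\vee K^t_\alpha$. By the minimax theorem, its infimum over $y$ equals $\max\{\langle a,\xi\rangle:(a,0)\in B(A)\vee K^t_\alpha\}$. We may therefore take

$$K^{t-1}_\alpha=\operatorname{conv}\{a:(a,0)\in B_\alpha\vee K^t_\alpha\}, \tag{7}$$

which is representable. □

From now on, $K_\alpha=K^0_\alpha$ for the system under consideration. Thus

$$F_\alpha(x)=\max\{b+\langle a,x\rangle:(b,a)\in K_\alpha\}.$$

By (6), $F_\gamma(x)\to F_\alpha(x)$ as $\gamma\downarrow\alpha$.

## 3. Characterizations of the Radius of Robust Global Error Bound

The key step is that a small displacement in $\Gamma_\gamma$ can be doubled after it is moved to another base point. That point must have the same space $W$ and must already be present at a sufficiently smaller radius.

**Lemma 3.** *Let $\theta=\theta(Z)>0$ and $0\le\alpha<\theta\gamma$. Let $z=(\lambda,w)\in\Gamma_\alpha$ and $z'=(\lambda',w')\in\Gamma_\gamma$ satisfy $W(\lambda)=W(\lambda')$. If $\gamma_i\to\gamma$, $z_i\in\Gamma_{\gamma_i}$ and $z_i\to z'$, then $z+2(z_i-z')\in\Gamma_{\gamma_i}$ for all large $i$.*

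**Proof.** Put $W=W(\lambda)$ and $(\mu_i,\omega_i)=2(z_i-z')\to0$. Choose $c>0$ with $h(\lambda,u)\ge c\|u\|$ on $W^\perp$. Let $v\in W$ and $u\in W^\perp$.

We have $\langle w,v\rangle=\langle w',v\rangle=0$, and $\lambda'^\top\Delta v=0$ on $Z$. So $z_i\in\Gamma_{\gamma_i}$ gives $\langle\omega_i,v\rangle\le\gamma_ih(\mu_i,v)$. Consequently,

$$\langle w+\omega_i,v+u\rangle\le\alpha h(\lambda,u)+\gamma_ih(\mu_i,v)+\|\omega_i\|\|u\|.$$

On the other hand, (3) gives

$$h(\lambda+\mu_i,v+u)\ge\theta h(\lambda,u)+h(\mu_i,v)-\kappa\|\mu_i\|\|u\|.$$

Once $\theta\gamma_i>\alpha$, it follows that

$$\gamma_ih(\lambda+\mu_i,v+u)-\langle w+\omega_i,v+u\rangle\ge\big((\theta\gamma_i-\alpha)c-\gamma_i\kappa\|\mu_i\|-\|\omega_i\|\big)\|u\|.$$

The coefficient of $\|u\|$ is independent of $v,u$ and is positive for large $i$. Now apply (4). □

**Lemma 4.** *Let $\theta=\theta(Z)>0$, and let $(H_\alpha)$ be a representable family of convex sets. There is a finite set $E\subset(0,\infty)$ with the following property. For every compact $I\subset(0,\infty)$ disjoint from*

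$$\Omega(E)=\bigcup_{\varepsilon\in E}[\varepsilon,\varepsilon/\theta],$$

*there is $r>0$ such that $\operatorname{cone}H_\gamma\cap r\mathbb B\subset H_\gamma$ for all $\gamma\in I$.*

**Proof.** Write $H_\alpha=\Phi(D_\alpha)$ as in (5), and describe $P=C\cap\{e\le1\}$ by finitely many affine inequalities. The *label* of a point $z\in P$ consists of the set of inequalities active at $z$ and the spaces $W(\lambda_1),\dots,W(\lambda_k)$ of its $k$ components in $\mathbb R^p\times\mathbb R^q$. By Lemma 2(iii), there are finitely many labels. For each label $\ell$, let

$$\alpha_\ell=\inf\{\alpha\ge0:\text{some }z\in D_\alpha\text{ with }\Phi z=0\text{ has label }\ell\}.$$

Let $E$ be the set of finite positive values of $\alpha_\ell$.

Given $I$, we claim that there is $r>0$ such that

$$\gamma\in I,\ a\in H_\gamma,\ \|a\|\le r\quad\Longrightarrow\quad2a\in H_\gamma. \tag{8}$$

Otherwise there are $\gamma_i\in I$ and $z_i\in D_{\gamma_i}$ with $\Phi z_i\to0$ and $2\Phi z_i\notin H_{\gamma_i}$. By (6), we may assume that $\gamma_i\to\gamma\in I$ and $z_i\to z'\in D_\gamma$. Then $\Phi z'=0$, so the label $\ell$ of $z'$ satisfies $\alpha_\ell\le\gamma$. Since $\gamma>0$ and $\gamma\notin\Omega(E)$, we have $\alpha_\ell<\theta\gamma$. Choose $\alpha<\theta\gamma$ and $z\in D_\alpha$ with label $\ell$ and $\Phi z=0$.

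Put $\hat z_i=z+2(z_i-z')$. If a defining inequality $g\le0$ of $P$ is active at $z$, then it is active at $z'$, and $g(\hat z_i)=2g(z_i)\le0$. The other inequalities hold at $\hat z_i$ for large $i$, because $\hat z_i\to z$. Applying Lemma 3 to each component gives $\hat z_i\in D_{\gamma_i}$ for large $i$. But $\Phi\hat z_i=2\Phi z_i$, a contradiction.

By (8), any nonzero point of $H_\gamma$ can be doubled within $H_\gamma$ until its norm exceeds $r$. Since $H_\gamma$ is convex and contains $0$, the lemma follows. □

**Proposition 2.** *Let $\theta(Z)>0$. For every system of shape $Z$, there is a finite set $E\subset(0,\infty)$ such that:*

(i) *for $\alpha\in(0,\infty)\setminus\Omega(E)$, the set $N_\alpha$ is nonempty if and only if*
$$(1,0_n)\notin\operatorname{cone}K_\alpha; \tag{9}$$

(ii) *if $I\subset(0,\infty)\setminus\Omega(E)$ is compact and $N_{\max I}\ne\emptyset$, then there is $\tau$ with $d(x,N_\gamma)\le\tau F_\gamma(x)$ for all $x\in\mathbb R^n$ and $\gamma\in I$.*

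**Proof.** Let $K^+_\alpha=K_\alpha\vee[0,(-1,0_n)]$, and let $K'_\alpha$ be the projection of $K_\alpha$ onto $\mathbb R^n$. Both families are convex and representable. Let $E$ be the union of the two sets given by Lemma 4. For positive $\alpha\notin\Omega(E)$, the set $\operatorname{cone}K^+_\alpha$ agrees with the compact set $K^+_\alpha$ near $0$, so it is closed. It contains $(1,0_n)$ if and only if $\operatorname{cone}K_\alpha$ does. Lemma 1 now gives (i).

For (ii), we use the standard reduction of an error bound to unit normals of the solution set (cf. [3]). Take $r$ from Lemma 4 for both families, and fix $x_0\in N_{\max I}$. Choose $R\ge\|x_0\|$ such that $K_{\max I}\subset rR\,\mathbb B$.

Let $\gamma\in I$ and $x\notin N_\gamma$, and let $\bar x$ be the projection of $x$ onto $N_\gamma$. Put $a=(x-\bar x)/\|x-\bar x\|$ and $b=-\langle a,\bar x\rangle$. Then $d(x,N_\gamma)=b+\langle a,x\rangle$, and $b+\langle a,\cdot\rangle\le0$ on $N_\gamma$. Hence $b\le R$, and $(b,a)\in\operatorname{cone}K^+_\gamma$ by Lemma 1.

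If $b\ge-R$, then $r(b,a)/(1+R)\in K^+_\gamma$. Since $\sigma_{K^+_\gamma}(1,x)=F_\gamma(x)$, we get $d(x,N_\gamma)\le(1+R)F_\gamma(x)/r$.

If $b<-R$, we use $a\in\operatorname{cone}K'_\gamma$, which gives $(b',ra)\in K_\gamma$ for some $b'$. Then $b'/r\ge-R>b$, so

$$d(x,N_\gamma)\le b'/r+\langle a,x\rangle\le F_\gamma(x)/r.$$

Thus $\tau=(1+R)/r$ works in both cases. □

Next we show that any failure of (2) produces an interval of exceptional radii.

**Proposition 3.** *Suppose that the shape $Z$ is not cross-independent, and let $0<\delta<1$. Some two-stage system of shape $Z$ is feasible exactly for $\alpha\le1$ and has no global error bound at any $\alpha\in[\delta,1]$. If $Z$ is not weakly cross-independent, then $[\delta,1]$ can be replaced by $(0,1]$.*

**Proof.** By Lemma 2(ii), there are $\lambda,\mu,u$ and $v\in W(\lambda)$ such that

$$s_*:=h_{G(\mu,v)}(\lambda,u)<\bar s:=h(\lambda,u),\qquad\bar s>0.$$

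If $Z$ is not weakly cross-independent, choose them with $s_*\le0$. We have $\bar g:=h(\mu,v)>0$, since otherwise $G(\mu,v)=Z$. Put

$$s(\Delta)=\lambda^\top\Delta u,\quad g(\Delta)=\mu^\top\Delta v,\quad l(\Delta)=\mu^\top\Delta u,\quad m=1+\max_Z|l|.$$

For $c\ge0$, consider the following system in scalar variables $x,y$:

$$(s(\Delta)-c)\,y\le0,\qquad x+g(\Delta)-(m-l(\Delta))\,y\le0,\qquad\Delta\in\alpha Z. \tag{10}$$

Its uncertain part is $L\Delta R(1,x,y)$, where $L$ has rows $\lambda^\top,\mu^\top$ and $R$ has columns $v,0,u$. So it has shape $Z$. It is always feasible, as one sees by taking $y=0$ and $x$ sufficiently negative.

We claim that (10) has no error bound when

$$0<\alpha\le1,\qquad\alpha s_*\le c<\alpha\bar s. \tag{11}$$

Let $Y=\{\Delta\in\alpha Z:s(\Delta)\ge c\}$ and $g_\alpha=\max_Yg$. Note that $m-l(\Delta)\ge1$. If $s(\Delta)\le c$, every large $y$ solves (10). If $s(\Delta)>c$, a solution $y$ exists exactly when $x+g(\Delta)\le0$. Points with $s>c$ are dense in $Y$, so $S_\alpha=(-\infty,-g_\alpha]$.

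Every maximizer of $g$ on $Y$ has $s=c$. Indeed, a point with $s>c\ge\alpha s_*$ has $g<\alpha\bar g$. Moving it slightly toward $\alpha G(\mu,v)$ keeps it in $Y$ and increases $g$. By compactness,

$$\epsilon(\eta):=\max\{s(\Delta)-c:\Delta\in Y,\ g(\Delta)\ge g_\alpha-\eta\}\to0\qquad(\eta\downarrow0).$$

Take $x=-g_\alpha+\eta$. Only scenarios in $Y$ with $g>g_\alpha-\eta$ can have a positive violation. In these scenarios, $y=\eta$ satisfies the second inequality of (10) and violates the first by at most $\epsilon(\eta)\eta$. Thus $F_\alpha(x)\le\epsilon(\eta)\,d(x,S_\alpha)$, which proves the claim.

If $s_*\le0$, then $c=0$ satisfies (11) for all $\alpha\in(0,1]$. If $s_*>0$, put $\chi=s_*/\bar s\in(0,1)$. Then $c=s_*\chi^i$ satisfies (11) for $\alpha\in(\chi^{i+1},\chi^i]$, and finitely many of these intervals, with $i\ge0$, cover $[\delta,1]$.

Combine the corresponding systems (10), using separate variables and independent copies of $Z$. Add the inequality $g(\Delta')-\bar g\le0$ for one more copy; it holds for all $\Delta'\in\alpha Z$ exactly when $\alpha\le1$. For $\alpha\le1$, the solution set is the product of the individual solution sets, and the residual is the maximum of the individual residuals. Hence the error bound fails whenever it fails in one factor. □

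**Theorem 1.** *For an arbitrary shape $Z$, the following are equivalent:*

(i) *$Z$ is cross-independent;*

(ii) *every system of shape $Z$, with any number of stages, has finitely many exceptional radii;*

(iii) *$\rho=\rho_F$ for every two-stage system of shape $Z$.*

*Under (i), each system has a finite set of radii outside which a global error bound holds if and only if (9) holds. The constant $\tau$ can be chosen uniformly on each compact set of feasible radii that avoids this finite set.*

**Proof.** The implication (ii)⇒(iii) is immediate, and (iii)⇒(i) follows from Proposition 3. Assume (i). Then $\theta=1$, so $\Omega(E)=E$ in Proposition 2. It remains to pass from $N_\alpha$ to $S_\alpha$, since the infima in (1) need not be attained.

We prove by induction on $T$ that every system of shape $Z$ satisfies

$$N_\beta\subset S_\alpha\qquad(0\le\alpha<\beta). \tag{12}$$

For $T=1$ we have $N_\beta=S_\beta\subset S_\alpha$. Let $T>1$, and fix $x\in N_\beta$ and $A_1\in\alpha U_1$. Substitute $x$ and $A_1$ into the system, and append the inequalities with $t=1$ to those with $t=2$. This gives a system of shape $Z$ with first-stage variable $y_1$ and $T-1$ recourse stages. We mark its objects by tildes. Its residual is

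$$\tilde F_\gamma(y_1)=\max\Big\{\max_j\,[(M_1+A_1)(1,x,y_1)]_j,\ F^1_\gamma(1,x,y_1)\Big\}.$$

Since $x\in N_\beta$, we have $\inf\tilde F_\beta=0$. Thus $\tilde K_\beta$ contains no point $(b,0)$ with $b>0$, and the new system satisfies (9) at every $\gamma\le\beta$. Choose $\gamma\in(\alpha,\beta)\setminus\tilde E$. Proposition 2(i) and the induction hypothesis give $\emptyset\ne\tilde N_\gamma\subset\tilde S_\alpha$. So every $A_1\in\alpha U_1$ admits a decision $y_1$ and a feasible continuation policy. This proves (12).

Now let $I\subset(0,\rho_F)\setminus E$ be compact. Choose $\eta>0$ with $I+[0,\eta]\subset(0,\rho_F)\setminus E$, and apply Proposition 2(ii) to $I+[0,\eta]$. For $\alpha\in I$ and $\alpha<\gamma\le\alpha+\eta$,

$$d(x,S_\alpha)\le d(x,N_\gamma)\le\tau F_\gamma(x).$$

Letting $\gamma\downarrow\alpha$ gives an error bound at $\alpha$ with constant $\tau$. This proves (ii) and the uniformity statement.

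Finally, let $\alpha\notin E\cup\{0,\rho_F\}$. If $\alpha<\rho_F$, both the error bound and (9) hold. If $\alpha>\rho_F$, then $N_\alpha=\emptyset$ by (12), and both fail. □

For two stages we obtain an exact formula in terms of the Minkowski function $\phi(A)=\inf\{\alpha>0:A\in\alpha U_1\}$.

**Corollary 1.** *For a two-stage system of cross-independent shape,*

$$\rho=\inf\ \max_{0\le i\le n}\phi(A^i).$$

*The infimum is over all $A^0,\dots,A^n\in\operatorname{span}U_1$ for which the finite linear system*

$$(M_1+A^i)(1,x,y^i)\le0,\qquad i=0,\dots,n,$$

*has no solution $(x,y^0,\dots,y^n)$, with $\inf\emptyset=+\infty$.*

**Proof.** Such matrices make $S_\alpha$ empty for $\alpha=\max_i\phi(A^i)$. So the infimum is at least $\rho_F=\rho$.

Conversely, (9) fails for all but finitely many $\alpha>\rho_F$. For such $\alpha$, formula (7) and Carathéodory's theorem for cones give $A^i\in\alpha U_1$ and $\pi^i\ge0$, $0\le i\le n$, with $(M_1+A^i)^\top\pi^i=(a^i,0)$ and $\sum_ia^i=(1,0_n)$. Multiplying the displayed inequalities by $\pi^i$ and adding them gives $1\le0$. So the infimum is at most $\alpha$. □

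We now determine the polytopes for which $\rho$ cannot collapse to zero.

**Theorem 2.** *For a polytope shape $Z$, the following are equivalent:*

(i) *$Z$ is weakly cross-independent;*

(ii) *$\theta(Z)>0$;*

(iii) *the exceptional radii of each two-stage system of shape $Z$ are bounded away from $0$;*

(iv) *$\rho_F>0$ implies $\rho>0$ for every two-stage system of shape $Z$.*

*In this case, the exceptional radii of each two-stage system lie in finitely many intervals $[\varepsilon,\varepsilon/\theta(Z)]$ with $\varepsilon>0$.*

**Proof.** For two stages, $S_\alpha=N_\alpha$. Hence Proposition 2 shows that (ii) implies (iii) and the last assertion. Clearly (iii)⇒(iv), and Proposition 3 gives (iv)⇒(i).

Assume (i). By Lemma 2(iii), there are finitely many subspaces $\Lambda(v)=\{\lambda:v\in W(\lambda)\}$. There are also finitely many faces. So, to prove (ii), it suffices to fix $\mu$ and $v$, put $G=G(\mu,v)$, and prove the following statement:

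*For every subspace $\Lambda\subset\Lambda(v)$ there is $\theta_\Lambda>0$ with $h_G\ge\theta_\Lambda h$ on $\Lambda\times\mathbb R^q$.*

We use induction on $\dim\Lambda$, the case $\Lambda=\{0\}$ being trivial. Fix a unit vector $\lambda\in\Lambda$, and put $\Lambda'=\Lambda\cap\lambda^\perp$. By (i), compactness and the finiteness of the set of faces, there is $c>0$ such that

$$h_{G(\mu',v')}(\lambda,u)\ge c\|u\|\qquad\text{for all }\mu',\ v'\in W(\lambda),\ u\in W(\lambda)^\perp. \tag{13}$$

Let $\eta\in\Lambda'$, $u_0\in W(\lambda)$ and $u\in W(\lambda)^\perp$. Since $\eta^\top\Delta v=0$ on $Z$,

$$(\mu+R\eta)^\top\Delta(v+\epsilon u_0)=\mu^\top\Delta v+\epsilon\,(\mu+R\eta)^\top\Delta u_0 .$$

Choose the scalar $R$ large and then $\epsilon>0$ small. Because $Z$ is a polytope, the face $G'=G(\mu+R\eta,\,v+\epsilon u_0)$ consists of maximizers of $\eta^\top\Delta u_0$ over $G$. Also $v+\epsilon u_0\in W(\lambda)$, so (13) applies to $G'$. Evaluating at a maximizer of $\lambda^\top\Delta u$ over $G'$ gives

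$$h_G(\lambda+\eta,u_0+u)\ge h_G(\eta,u_0)+c\|u\|-\kappa\|\eta\|\|u\|.$$

For $\|\eta\|\le\min\{1,c/(2\kappa)\}$, we therefore have

$$h_G(\lambda+\eta,u_0+u)\ge\theta_{\Lambda'}h(\eta,u_0)+\tfrac c2\|u\|,\qquad h(\lambda+\eta,u_0+u)\le h(\eta,u_0)+2\kappa\|u\|.$$

Thus $h_G(\lambda+\eta,\cdot)\ge\min\{\theta_{\Lambda'},c/(4\kappa)\}\,h(\lambda+\eta,\cdot)$. The positive multiples of these vectors $\lambda+\eta$ form a neighborhood of $\lambda$ in $\Lambda$. Finitely many such neighborhoods cover the unit sphere of $\Lambda$, which completes the induction. □

**Example 1.** Let $k\ge2$ and $\beta>0$. Consider a budget in the sense of [21], shared by coefficients in different rows and columns:

$$Z_{k,\beta}=\Big\{\operatorname{diag}(\delta):|\delta_i|\le1,\ \sum\nolimits_{i=1}^k|\delta_i|\le\beta\Big\}.$$

Here $v\in W(\lambda)$ means that $\lambda$ and $v$ have disjoint supports.

Suppose that $k-1<\beta\le k$. If $\lambda\ne0$ and $v\in W(\lambda)$, the face $G(\mu,v)$ fixes $j\le k-1$ coordinates at $\pm1$, all outside the support of $\lambda$. The other coordinates can still range over a box of half-width $(\beta-j)/(k-j)\ge\beta-k+1$. For $j=k-1$, this is their exact range. Hence $\theta(Z_{k,\beta})=\beta-k+1$, and $Z_{k,\beta}$ is in the third class when $k-1<\beta<k$.

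If $\beta\le k-1$, maximizing $\delta_1+\dots+\delta_{k-1}$ forces $\delta_k=0$. Weak cross-independence fails, and $Z_{k,\beta}$ is in the fourth class. A concrete instance is

$$\delta_1y\le0,\qquad x+\delta_2-y\le0,\qquad|\delta_1|+|\delta_2|\le\alpha.$$

Here $S_\alpha=(-\infty,-\alpha]$, and for $0<\eta\le\alpha$,

$$F_\alpha(-\alpha+\eta)=\max_{0\le\delta_1\le\eta}\frac{\delta_1(\eta-\delta_1)}{1+\delta_1}\le\frac{\eta^2}4.$$

So $\rho=0$ and $\rho_F=+\infty$, although the uncertainty set is a symmetric polytope.

## 4. Characterizations of Robust Global Error Bounds at All Radii

We now ask when Hoffman's theorem survives with no exceptions. Since $h(\cdot,v)$ is the support function of $Zv$, piecewise additivity means that all the functions $h(\lambda,\cdot)$ are linear on the cones of one finite polyhedral cover of $\mathbb R^q$. An *edge* is a one-dimensional face, possibly the whole polytope.

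**Theorem 3.** *Consider the following statements about a shape $Z$:*

(i) *$Z$ is piecewise additive;*

(ii) *for every system of shape $Z$, with any number of stages, and every $\alpha\ge0$, the function $F_\alpha$ is polyhedral and $S_\alpha=N_\alpha$; in particular, no radius is exceptional;*

(iii) *no two-stage system of shape $Z$ has an exceptional radius.*

*Then (i)⇒(ii)⇒(iii). If $Z$ is semialgebraic, the three statements are equivalent. If $Z$ is a polytope, they are also equivalent to:*

(iv) *every edge of $Z$ of the form $G(\mu,v)$ is parallel to a matrix of rank one.*

**Proof.** (i)⇒(ii). In (4), it suffices to let $v$ range over finitely many generators of the cones in the cover. Hence every set $D_\alpha$ in (5) has the form $\{z:g_j(z)\ge0,\ j\in J\}$, with finitely many finite convex functions $g_j$. The convex hull of such a compact set is a polytope. This fact goes back to Hillestad and Jacobsen [22], and we include a proof.

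Extreme points of $\operatorname{conv}D_\alpha$ belong to $D_\alpha$. Suppose that two distinct ones, $z$ and $z'$, have the same active constraints. For small $s>0$, the point $z+s(z-z')$ satisfies the active constraints by convexity and the others by continuity. This contradicts the extremality of $z$. So there are at most $2^{|J|}$ extreme points.

By Proposition 1, every $F^t_\alpha$ is therefore polyhedral. The infima in (1) are attained, so $S_\alpha=N_\alpha$, and Hoffman's theorem applies. The implication (ii)⇒(iii) is immediate.

(iii)⇒(i) for semialgebraic $Z$. We may assume $Z\ne\{0\}$. The proof has three steps.

*Step 1: test systems.* Let $Q\subset\mathbb R^n$ be a polytope containing $0$, with vertices $a^j$. Let $\zeta(a)=(\lambda(a),w(a))$ be an affine map with $\zeta(0)\in\Gamma_1$, and put $X=\{a\in Q:\zeta(a)\in\Gamma_1\}$. Consider the two-stage system

$$\langle a^j,x\rangle+\big(\lambda(a^j)^\top\Delta-w(a^j)^\top\big)y\le0\quad\text{for all }j,\qquad\Delta\in\alpha Z .$$

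At $\alpha=1$, formula (7) gives $K_1=\{0\}\times\operatorname{conv}X$. Thus $F_1=\sigma_X$, and $S_1$ is the polar cone of $X$. The distance to this cone is the support function of $\mathbb B\cap\operatorname{cl}\operatorname{cone}X$. By (iii), there is $\tau>0$ such that

$$\mathbb B\cap\operatorname{cl}\operatorname{cone}X\subset\tau\operatorname{conv}X. \tag{14}$$

*Step 2: each $Z^\top\lambda$ is a polytope.* Take $w_0\in Z^\top\lambda$, $\zeta(a)=(\lambda,w_0+a)$, and a large cube $Q$. Then $X=Z^\top\lambda-w_0$. By (14), no $a\in X$ with $0<\|a\|<1/\tau$ is extreme. As $w_0$ is arbitrary, the extreme points of the compact set $Z^\top\lambda$ have no accumulation point, so there are finitely many (cf. Klee [23]).

*Step 3: facet normals cannot rotate.* By Theorem 1 and Lemma 2, $W$ takes finitely many values. The polar of $Z^\top\lambda$ in its span is the polytope $\{v\in W(\lambda)^\perp:h(\lambda,v)\le1\}$. The pairs $(\lambda,v)$ for which $v$ is a vertex of this polar form a semialgebraic set with finite fibers.

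By $C^2$ cell decomposition [24, Chapter 7], there are finitely many connected open sets $O$, with dense union in $\mathbb R^p$, on each of which $W(\lambda)=W$ is constant and the vertices are $C^2$ maps $v_i(\lambda)$. Since $Z\neq\{0\}$, we have $W\ne\mathbb R^q$. On $O$,

$$Z^\top\lambda=\{w\in W^\perp:\langle w,v_i(\lambda)\rangle\le1\text{ for all }i\},$$

and the inequalities define distinct facets.

Suppose that the direction of some $v_i$ is not constant on $O$. Then there are $\lambda_0\in O$ and $\lambda_1$ such that, for $v(s)=v_i(\lambda_0+s\lambda_1)$, the vectors $v(0)$ and $\dot v(0)$ are linearly independent. Choose $w_0$ in the relative interior of the $i$th facet of $Z^\top\lambda_0$. Given $R>0$, choose $w_1\in W^\perp$ with $\langle w_1,v(0)\rangle=0$ and $\langle w_1,\dot v(0)\rangle=R$. Put

$$\zeta(a_1,a_2)=\big(\lambda_0+a_1\lambda_1,\ (1+a_2)w_0+a_1w_1\big).$$

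For $a$ near $0$, only the $i$th facet inequality matters. So $\zeta(a)\in\Gamma_1$ if and only if

$$a_2\le\psi(a_1):=\frac{1-a_1\langle w_1,v(a_1)\rangle}{\langle w_0,v(a_1)\rangle}-1.$$

We have $\psi(0)=0$ and $\psi''(0)=c_0-2R$, where $c_0$ does not depend on $w_1$. Take $R>c_0/2$, and then take a small square $Q$ centered at $0$. Then $\psi$ is strictly concave on the relevant interval, and $X=\{a\in Q:a_2\le\psi(a_1)\}$ is convex. The vector $(1,\psi'(0))$ lies in $\operatorname{cl}\operatorname{cone}X$, but no positive multiple of it lies in $X$. This contradicts (14).

Thus, for $\lambda$ in a dense set, the polytopes $Z^\top\lambda$ have only finitely many normal fans. On each cone of their common refinement, $h(\lambda,\cdot)$ is linear for these $\lambda$, and by continuity for all $\lambda$. This proves (i).

For the rest of the proof, $Z$ is a polytope.

(i)⇒(iv). Under (i), all the functions $h(\lambda,\cdot)$ are differentiable outside one finite union of hyperplanes. Suppose that $G(\mu,v)=[\Delta_1,\Delta_2]$ and that $A=\Delta_2-\Delta_1$ has rank at least two. Near $(\mu,v)$, the function $h$ is the maximum of the two bilinear forms given by $\Delta_1$ and $\Delta_2$.

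The range of $A^\top$ meets $v^\perp$ nontrivially. After a small change of $\mu$, we may therefore assume that $A^\top\mu\ne0$ and $\mu^\top Av=0$. For every $\lambda$ near $\mu$, the function $h(\lambda,\cdot)$ is then nondifferentiable on a nonempty relatively open subset of the hyperplane $(A^\top\lambda)^\perp$. Since $\operatorname{rank}A\ge2$, infinitely many distinct hyperplanes arise, a contradiction.

(iv)⇒(i). Let $V_G$ be the direction space of a face $G$. Call $G$ *thin* if $\dim\{A^\top\lambda:A\in V_G\}\le1$ for all $\lambda$. For any other face, this dimension is at least two outside a proper algebraic set of vectors $\lambda$. Fix $\lambda$ outside these finitely many algebraic sets. Every edge of $Z^\top\lambda$ is the image of a face $G=G(\lambda,v)$, and this face must be thin.

For $A,A'\in V_G$, let $f_i$ and $f'_i$ be the linear forms given by the components of $A^\top(\cdot)$ and $A'^\top(\cdot)$. Thinness gives the polynomial identities $f_if'_j=f_jf'_i$.

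Suppose that some $A\in V_G$ has rank at least two, say with $f_1,f_2$ linearly independent. Then $f_1$ divides $f'_1$, so $f'_1=cf_1$, and the identities give $A'=cA$. Thus $G$ is an edge violating (iv).

So every nonzero element of $V_G$ has the form $ab^\top$. By the same identities, all these vectors $b$ are parallel to one vector $b_G$. Consequently, each edge of $Z^\top\lambda$ is parallel to one of finitely many vectors $b_G$, which do not depend on $\lambda$. The function $h(\lambda,\cdot)$ is therefore linear on every closed chamber of the arrangement of hyperplanes $b_G^\perp$. By continuity, this holds for all $\lambda$. □

**Corollary 2.** *Consider a system with any number of stages in which each $U_t$ is a finite Minkowski sum of sets $LZ'R$, where the shapes $Z'$ may differ.*

(i) *If each $Z'$ is a shape with one column or a polytope shape with one row, then no radius is exceptional.*

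(ii) *If each $Z'$ is as in (i) or has $0$ in its interior, then there are finitely many exceptional radii, and $\rho=\rho_F$.*

**Proof.** Piecewise additivity and cross-independence are both preserved by $Z\mapsto LZR$ and by Minkowski sums, directly from Definition 2. They therefore pass from the shapes $Z'$ to their block diagonal sum, and it suffices to check each $Z'$.

A shape with one column is additive on each half-line. A polytope with one row is additive on the common refinement of the normal fans of $Z'$ and $-Z'$. By Theorems 3 and 1, these shapes are also cross-independent. If $0\in\operatorname{int}Z'$, then $v\in W(\lambda)$ forces $\lambda=0$ or $v=0$, so (2) holds. Now apply Theorems 3 and 1. □

**Remark 1.** Part (i) includes the static systems of [5–7], because the affine pieces of one constraint share a single uncertain row. It also includes multistage systems with interval coefficients or row-wise budgets. Linear inventory and lot-sizing models with continuous variables and stagewise independent demand sets are covered too, since demand enters through a single column. Part (ii) allows each constraint to have an arbitrary compact convex uncertainty set with $0$ in its relative interior, since such a set is a linear image of a full-dimensional one.

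**Example 2.** Let $Z$ consist of the symmetric $2\times2$ matrices with entries in $[-1,1]$. If $\lambda$ and $v$ are nonzero, then $\lambda v^\top+v\lambda^\top\ne0$, so $v\notin W(\lambda)$. Hence $Z$ is cross-independent. For $\mu=(1,1)$ and $v=(1,-1)$, we have $\mu^\top\Delta v=\Delta_{11}-\Delta_{22}$. Thus $G(\mu,v)$ is an edge parallel to the rank-two matrix $\begin{pmatrix}0&1\\1&0\end{pmatrix}$. By Theorems 1 and 3, $Z$ is in the second class. Together with Example 1 and Corollary 2(i), this shows that all four classes occur.

## 5. Conclusions

For static linear systems with polytope uncertainty, robust feasibility implies a robust global error bound. Under uncertain recourse, this implication can fail at every positive radius. For the stagewise independent systems studied here, cross-independence is exactly the condition on a shape that always gives $\rho=\rho_F$. Among semialgebraic shapes, piecewise additivity is exactly the condition that excludes all exceptional radii. Among polytopes, weak cross-independence is exactly the condition under which $\rho_F>0$ always implies $\rho>0$ for two-stage systems.

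Two questions remain open. We do not know whether semialgebraicity can be dropped from the converse in Theorem 3. We also do not know the exact condition for positivity of $\rho$ when $Z$ is not a polytope. For two stages, Propositions 2 and 3 show that $\theta(Z)>0$ is sufficient and that weak cross-independence is necessary.

## References

1. Hoffman, A.J. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Stand.* **1952**, *49*, 263–265.
2. Pang, J.S. Error bounds in mathematical programming. *Math. Program.* **1997**, *79*, 299–332.
3. Lewis, A.S.; Pang, J.S. Error bounds for convex inequality systems. In *Generalized Convexity, Generalized Monotonicity: Recent Results*; Kluwer: Dordrecht, 1998; pp. 75–110.
4. Yi, M.; Li, G.; Pong, T.K. Error bound for convex inequality systems via error-bound residual functions. arXiv:2612.36997, 2026.
5. Chuong, T.D.; Jeyakumar, V. Robust global error bounds for uncertain linear inequality systems with applications. *Linear Algebra Appl.* **2016**, *493*, 183–205.
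6. Chuong, T.D. Radius of robust global error bound for piecewise linear inequality systems. *J. Optim. Theory Appl.* **2021**, *191*, 68–82.
7. Tan, W.; Guo, X.; Sun, X. On robust global error bounds for a class of uncertain piecewise linear inequality systems. *Axioms* **2022**, *11*, 497.
8. Wang, M.; Li, X.B.; Yao, B.; Liou, Y.C. Global robust error bound of convex inequality systems under data uncertainty. *J. Nonlinear Convex Anal.* **2021**, *22*, 1555–1567.
9. Huang, L.; Fang, Y.P.; Liu, D.Y. Robust error bounds for uncertain convex inequality systems with applications. *Appl. Anal.* **2022**.
10. Uderzo, A. On a robust approach to "split" feasibility problems: Solvability and global error bound conditions. *J. Optim. Theory Appl.* **2026**, *208*, 119.
11. Goberna, M.A.; Jeyakumar, V.; Li, G.; Vicente-Pérez, J. Robust solutions to multi-objective linear programs with uncertain data. *Eur. J. Oper. Res.* **2015**, *242*, 730–743.
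12. Ben-Tal, A.; Goryashko, A.; Guslitzer, E.; Nemirovski, A. Adjustable robust solutions of uncertain linear programs. *Math. Program.* **2004**, *99*, 351–376.
13. Oettli, W.; Prager, W. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.* **1964**, *6*, 405–409.
14. Hladík, M. Solution set characterization of linear interval systems with a specific dependence structure. *Reliab. Comput.* **2007**, *13*, 361–374.
15. Popova, E.D. Improved enclosure for some parametric solution sets with linear shape. *Comput. Math. Appl.* **2014**, *68*, 994–1005.
16. Alefeld, G.; Kreinovich, V.; Mayer, G. On the shape of the symmetric, persymmetric, and skew-symmetric solution set. *SIAM J. Matrix Anal. Appl.* **1997**, *18*, 693–705.
17. Soyster, A.L. Convex programming with set-inclusive constraints and applications to inexact linear programming. *Oper. Res.* **1973**, *21*, 1154–1157.
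18. Leclère, V. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389, 2026.
19. Goberna, M.A.; López, M.A. *Linear Semi-Infinite Optimization*; Wiley: Chichester, 1998.
20. Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer: Berlin, 1998.
21. Bertsimas, D.; Sim, M. The price of robustness. *Oper. Res.* **2004**, *52*, 35–53.
22. Hillestad, R.J.; Jacobsen, S.E. Reverse convex programming. *Appl. Math. Optim.* **1980**, *6*, 63–78.
23. Klee, V. Some characterizations of convex polyhedra. *Acta Math.* **1959**, *102*, 79–107.
24. van den Dries, L. *Tame Topology and O-minimal Structures*; Cambridge University Press: Cambridge, 1998.
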